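# Importance Sampling over Unknown AND/OR Search Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

AND/OR importance sampling lowers the error of a sample mean by recombining samples along conditional independencies. It can use only the independencies it is given, and the others are intractable to identify. We show that they need not be identified. Fix a sampling order, and suppose that the proposal probabilities and incremental weights can be evaluated exactly at any partial assignment the sampler can reach. For every $N$ and $\varepsilon$, we construct an unbiased estimate of the weighted counts $Z$ whose mean absolute error exceeds that of the $N$-sample mean on the *best* AND/OR graph by at most $\varepsilon Z$. The best graph is taken over all pseudo trees compatible with the order and all valid ways of merging subproblems. The running time is polynomial in $N$, $1/\varepsilon$, the number of variables and the domain size, whatever the treewidth and the size of that graph. A second polynomial-time algorithm allows decompositions that change with the assignment, and samples from any source, including Gibbs sampling. It gives a high-probability lower bound on $Z$ that is at least $1-\varepsilon$ times the total weight of the virtual samples of every valid graph in the given order. The results are theoretical, and the polynomials have high degree.

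*Key words:* Approximate inference, graphical models, importance sampling, AND/OR search spaces, context-specific independence, model counting, learning with queries

## 1. Introduction

The probability of evidence in a Bayesian network, the partition function of a Markov network and the number of solutions of a constraint network are all weighted counts, that is, sums $Z=\sum_{\mathbf x}F(\mathbf x)$ of a non-negative function. Importance sampling estimates $Z$ by averaging the weights of random assignments. Gogate and Dechter (2012) observed that more can be obtained by arranging these assignments on an AND/OR graph. Samples that reach the same subproblem can exchange their solutions to it, so that $N$ samples stand for exponentially many virtual samples.

Their graph is read from the primal graph of the model, which may show few of the model's independencies. Two subproblems with different contexts can be identical, and a connected subproblem can be a product. Gogate and Dechter left open how a sampler could be guided to uncover such unknown independencies. They also asked for an AND/OR estimator for Markov chain Monte Carlo.

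The natural benchmark for the first question is a statistician who is given the best AND/OR graph free of charge. There are three obstacles to matching this benchmark. Deciding whether two subproblems can be merged is coNP-hard. The best graph can be exponentially large even when a few samples on it give an accurate mean, so we cannot afford to learn it. Finally, it is not enough for a merge to be correct on most random assignments, because the useful virtual samples are often ones that the proposal distribution almost never generates.

Our main result (Theorem 2) is that the benchmark can nevertheless be matched. Let $\widehat Z_{G,N}$ be the mean of $N$ samples on a graph $G$. Using exact queries to the proposal and the weights, we compute an unbiased estimate $\widehat Z$ such that

$$\mathrm{Ex}\,|\widehat Z-Z|\;\le\;\min_G\ \mathrm{Ex}\,|\widehat Z_{G,N}-Z|\;+\;\varepsilon Z .$$

The minimum is over all valid AND/OR graphs on all pseudo trees compatible with the sampling order. For $n$ variables with $d$ values each, the time is polynomial in $n$, $d$, $N$ and $1/\varepsilon$. Thus, whenever some such graph would make importance sampling succeed with polynomially many samples, $Z$ can be approximated in polynomial time without knowing the graph. No assumption is made on treewidth, graph size or the quality of the proposal.

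The algorithm may merge subproblems that are different. We show that it suffices to secure two weaker properties. The algorithm should almost never separate two samples that a valid graph would merge, and its incorrect merges should almost never affect a virtual sample drawn according to its weight. Both properties can be enforced with polynomially many tests.

Our second result (Theorem 3) drops the pseudo tree, so that different assignments may decompose the problem differently. It also drops every assumption on how the samples were generated. The algorithm recovers the total weight of all their virtual samples, which gives an AND/OR estimator for Gibbs samples.

Section 2 gives background. We describe the main algorithm in Section 3 and bound its error in Section 4. Section 5 presents the second result. We discuss related work in Section 6 and conclude in Section 7. Proofs omitted from the text are in the appendix.

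## 2. Preliminaries and Background

The variables $X_1,\dots,X_n$ take values in $\{0,\dots,d-1\}$ and are sampled in this order. We write $\mathbf x_{<t}$ for the prefix $(x_1,\dots,x_{t-1})$ and $a_+$ for $\max(a,0)$. We assume $Z>0$ and put $P=F/Z$. The proposal is $Q(\mathbf x)=\prod_tQ_t(x_t\mid\mathbf x_{<t})$, and it is positive wherever $F$ is. An assignment or prefix is *feasible* if it has positive probability under $Q$. The weight of a feasible assignment is a product of non-negative incremental weights:

$$W(\mathbf x)=\frac{F(\mathbf x)}{Q(\mathbf x)}=\prod_{t=1}^n w_t(x_t\mid \mathbf x_{<t}).$$

In a graphical model, the usual choice of $w_t$ is the bucket function of $X_t$ divided by $Q_t$. We set $w_t=0$ where $Q_t=0$.

**Definition 1 (Label).** The label of a feasible prefix $\mathbf a$ of length $t-1$ is the pair of tables $\lambda_t(\mathbf a)=\big(Q_t(\cdot\mid\mathbf a),\,w_t(\cdot\mid\mathbf a)\big)$.

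Our algorithms access the model only by querying labels. A query, an arithmetic operation, an exact comparison and a uniform random number each cost one unit of time.

### 2.1. AND/OR graphs and their sample means

**Definition 2 (AND/OR graph).** Each OR node has a label and a non-empty *scope* contained in $\{1,\dots,n\}$. It branches on $X_t$, where $t$ is the least element of its scope, and has at most one arc for each value of $X_t$. An arc leads to an AND node, whose children are OR nodes with scopes that partition the rest of the scope. The scopes of the root OR nodes partition $\{1,\dots,n\}$.

An assignment $\mathbf x$ is read as follows. At time 1 the roots are *active*. At time $t$, the active node that branches on $X_t$, denoted by $g_t(\mathbf x)$, is replaced by the children under its arc for $x_t$. The $n$ arcs used form the *solution subtree* of $\mathbf x$.

**Definition 3 (Valid and tree-guided graphs).** A graph $G$ is *valid* if every feasible $\mathbf x$ can be read and $g_t(\mathbf x)$ has label $\lambda_t(\mathbf x_{<t})$ for every $t$. It is *tree-guided* if, for each $t$, all OR nodes branching on $X_t$ have the same scope $S^G_t$.

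In a tree-guided graph, the sets $S_t^G$ are the subtrees of a rooted forest in which parents precede their children. This forest is the pseudo tree. The OR search tree is valid and tree-guided. So are the AND/OR search tree and the context minimal graph of any pseudo tree that is compatible with the order and relative to which $Q$ is defined. Both properties are preserved when we merge nodes that root identical labeled subgraphs.

**Definition 4 (Virtual samples and sample graph mean).** Let $G$ be valid and let $\mathbf x^1,\dots,\mathbf x^N$ be feasible. Generate $\mathbf y$ as follows. For $t=1,\dots,n$, choose $I_t$ uniformly among the indices $i$ with $g_t(\mathbf x^i)=g_t(\mathbf y)$, and set $y_t=x_t^{I_t}$. The possible values of $\mathbf y$ are the *virtual samples*. For independent samples from $Q$, define

$$\widehat Z_{G,N}=\mathrm{Ex}\big[W(\mathbf y)\mid\mathbf x^1,\dots,\mathbf x^N\big],\qquad \mathrm{err}(G,N)=\mathrm{Ex}\,|\widehat Z_{G,N}-Z|\,/\,Z .$$

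A choice of $I_t$ always exists, since the index chosen at the parent node qualifies. The virtual samples are exactly the assignments all of whose arcs are used by samples. Expanding the conditional expectation gives the recursion of Gogate and Dechter (2012), with products at AND nodes and frequency-weighted averages at OR nodes. Because $I_t$ is chosen without looking at the $t$-th value of any sample, $\mathbf y$ has distribution $Q$. Hence $\widehat Z_{G,N}$ is unbiased.

### 2.2. Unknown independencies

**Example 1.** Let $d=3$ and let $Q$ be uniform. A register starts at 0. The values 0 and 1 overwrite it, and the value 2 leaves it unchanged. Let $F(\mathbf x)=(1+r(\mathbf x))\,n^{k(\mathbf x)}$, where $r$ is the final content of the register and $k$ is the number of 2's. The factor $1+r$ makes the primal graph complete, so merging by context gives the conventional sample mean. That mean needs exponentially many samples, since the event $k\ge0.9n$ has probability $1-o(1)$ under $P$ and $e^{-\Omega(n)}$ under $Q$.

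Merging by the content of the register gives a valid graph in which every arc has $Q$-probability at least $1/9$. With $N=n^3$, Chernoff's bound puts all arc frequencies within a factor $1\pm o(1/n)$ of their expectations with probability $1-o(1)$. Therefore $\mathrm{err}(G,N)=o(1)$.

Testing on random continuations does not find this graph. Two prefixes of length $n/2$ with different registers have different future labels only along a long run of 2's. Such runs are exponentially rare under $Q$ and common under $P$.

Validity depends on how $W$ is split into incremental weights. If the proposal never generates a sample of weight zero, this dependence can be removed. That is the case for positive models and for backtrack-free proposals (Gogate and Dechter, 2011).

**Proposition 1.** *Suppose that $F(\mathbf x)>0$ for every feasible $\mathbf x$. After dividing $F$ by a known constant, one can define incremental weights, computable in polynomial time from evaluations of $F$ and the $Q_t$, with the following property. Let $G$ be any AND/OR graph such that, for feasible $\mathbf x$, the node $g_t(\mathbf x)$ determines $Q_t(\cdot\mid\mathbf x_{<t})$ and $F(\mathbf x)$ is proportional to a product of numbers attached to the arcs of $\mathbf x$. Then $G$ can be labeled so that it is valid.*

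In this case our results cover the merging of proportional subproblems, as in the decision diagrams of Mateescu, Dechter and Marinescu (2008). Such merges are hard to recognize. Let $F=1+x_1\varphi(x_2,\dots,x_n)$, where $\varphi$ is a CNF formula that is false at the all-zero assignment. The two values of $X_1$ root proportional subproblems if and only if $\varphi$ is unsatisfiable.

### 2.3. Seeds

It is convenient to recombine the sampler's random numbers in place of its values. A label $\ell$ divides $[0,1)$ into consecutive half-open intervals whose lengths are its proposal probabilities. A *seed* $s\in[0,1)$ selects the value whose interval contains $s$. Let $\mathrm{wt}(\ell,s)$ be the incremental weight of that value.

A vector $\omega\in[0,1)^n$ thus generates a feasible assignment $\mathbf x(\omega)$, which has distribution $Q$ when $\omega$ is uniform. We write $\lambda_t(\omega)$, $g_t(\omega)$ and $W(\omega)$ for the corresponding quantities of $\mathbf x(\omega)$. The *splice* of two vectors at $t$ is

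$$\omega*_t\pi=(\omega_1,\dots,\omega_{t-1},\pi_t,\dots,\pi_n).$$

In a valid graph, each node turns its seed into an arc using only its own label. This gives the following property.

**Locality.** If a node $\kappa$ of a valid graph is active at time $t$ under $\omega$ and $u$ is in its scope, then $\lambda_u(\omega*_t\pi)$ is determined by $\kappa$, $u$ and the coordinates of $\pi$ in the scope of $\kappa$.

## 3. Anchored AND/OR Importance Sampling

The algorithm builds a pseudo tree from the dependencies it has observed. It then compares subproblems with a fixed list of random subproblems, called anchors, and replaces a subproblem by an anchor when its tests cannot tell the two apart.

### 3.1. A pseudo tree from observed dependencies

**Definition 5 (Link).** A pair $(t,u)$ with $t<u$ is a *link* if two seed vectors that differ only in coordinate $t$ have different labels $\lambda_u$.

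Let $H$ be a set of links, viewed as an undirected graph. Let $S_t$ be the connected component of $t$ in the restriction of $H$ to $\{t,\dots,n\}$. These sets are nested or disjoint, so they are the subtrees of a forest $T$. Let $A_u=\{t<u:u\in S_t\}$ be the set of ancestors of $u$ in $T$.

**Definition 6 (Projected labels).** Let $\omega^{A}$ denote $\omega$ with its coordinates outside $A$ set to zero. Define

$$\bar\lambda_u(\omega)=\lambda_u(\omega^{A_u}),\qquad \Lambda_t(\omega,\pi)=\big(\bar\lambda_u(\omega*_t\pi)\big)_{u\in S_t}.$$

**Proposition 2.**

1. *For every valid tree-guided $G$ and every $t$, we have $S_t\subseteq S_t^G$.*
2. *From a vector $\omega$ with $\lambda_u(\omega)\ne\bar\lambda_u(\omega)$, a link outside $H$ can be found in polynomial time.*
3. *$\Lambda_t(\omega,\pi)$ depends only on the coordinates of $\omega$ in $A_t$ and those of $\pi$ in $S_t$. As $\omega$ varies, there are at most $d^n$ different functions $\Lambda_t(\omega,\cdot)$.*

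*Proof.* (1) In $G$, the scopes active at time $t$ are the same for all assignments, and $S_t^G$ is one of them. By locality, no link joins two of these scopes.

(2) Set the coordinates outside $A_u$ to zero one at a time. Some step changes $\lambda_u$, which exhibits a link $(t,u)$ with $t\notin A_u$. Every $(t,u)\in H$ has $t\in A_u$.

(3) For $u\in S_t$, the set $A_u$ is the union of $A_t$ and a subset of $S_t$. This proves the first claim. It also shows that $\omega$ matters only through the prefix $\mathbf x(\omega^{A_t})_{<t}$, which proves the second. □

### 3.2. Anchors, runs and stores

Fix seed vectors $\alpha^1,\dots,\alpha^M$, called *anchors*. For each $t$, fix a finite list $\Pi_t$ of seed vectors, called *probes*. We say that $\omega$ *matches* $\omega'$ at $t$ if $\Lambda_t(\omega,\pi)=\Lambda_t(\omega',\pi)$ for all $\pi\in\Pi_t$. Matching at $t$ is an equivalence relation.

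**Definition 7 (Run).** The run on $\omega$ computes vectors $b_t$ and $c_t$ for $t=1,\dots,n$. The incoming vector $b_t$ is $\omega$ if $t$ is a root of $T$, and is $c_p$ if $t$ has parent $p$.

- If $b_t$ matches some anchor at $t$, let $\alpha^j$ be the first such anchor. The run *visits* the pair $(t,j)$ and sets $c_t=\alpha^j*_t\omega$.
- Otherwise it sets $c_t=b_t$.

The run uses the labels $\ell_t=\bar\lambda_t(c_t)$ and has weight $\widetilde W(\omega)=\prod_t\mathrm{wt}(\ell_t,\omega_t)$. We call $\omega$ *exact* if $\ell_t=\lambda_t(\omega)$ for every $t$.

The *run from* $(t,j)$ on $\omega$ starts with $c_t=\alpha^j*_t\omega$ and processes the rest of $S_t$ in the same way.

Both $b_t$ and $c_t$ agree with $\omega$ from coordinate $t$ on. By Proposition 2(3), every run visits $(t,1)$ at each root $t$. For the same reason, after a visit to $(t,j)$, what the run does at a descendant $u$ depends only on $(t,j)$ and on the seeds along the path from $t$ to the parent of $u$.

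**Definition 8 (Store).** A store contains independent uniform vectors $\beta^{t,j,k}$ for all $t\le n$, $j\le M$ and $k\le N$. Perform the run from $(t,j)$ on $\beta^{t,j,k}$, and stop each branch at its first visit below $t$. These visits are the *exits* of the stored vector. The indices processed before the exits, including $t$, form its *block*. Define, from the leaves up,

$$V(t,j)=\frac1N\sum_{k=1}^N\ \prod_{u\text{ in the block of }\beta^{t,j,k}}\mathrm{wt}(\ell_u,\beta_u^{t,j,k})\prod_{\text{exits }(u,j')\text{ of }\beta^{t,j,k}}V(u,j'). \tag{1}$$

The *value* of the store is $Y=\prod_{\text{roots }t}V(t,1)$.

A *draw from* $(t,j)$ chooses an index $k$, copies the seeds of $\beta^{t,j,k}$ on its block, and continues from each exit. It fills the coordinates in $S_t$, and we set the others to zero. A *draw from the store* combines draws from $(t,1)$ for all roots $t$. The run on a drawn vector retraces the chosen blocks.

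In a *uniform* draw, each $k$ is chosen uniformly. In a *weighted* draw, $k$ is chosen with probability proportional to its term in (1), or uniformly if $V(t,j)=0$.

**Proposition 3.** *If an index $k$ is fixed in advance for every pair $(t,j)$, the resulting draw from a random store is uniform on $[0,1)^n$. Moreover, for a uniform draw $\xi$, a weighted draw $\omega^*$ and any $f\ge0$,*

$$Y\cdot\mathrm{Ex}[f(\omega^*)\mid\text{store}]=\mathrm{Ex}[\widetilde W(\xi)f(\xi)\mid\text{store}]. \tag{2}$$

*Proof.* Coordinate $u$ of the draw is coordinate $u$ of some stored vector. Which vector it is depends only on stored coordinates smaller than $u$. This proves the first claim.

Expanding (1) gives (2) for $f=1$, so both sides vanish for every $f$ when $Y=0$. When $Y>0$, the values $V$ cancel along a weighted draw. Each sequence of choices then has $\widetilde W/Y$ times its probability under a uniform draw. □

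### 3.3. Choosing the probes

Example 1 shows that probes at $t$ must be built from probes at later variables. Extending all the later probes would make the lists grow exponentially. We extend only one probe for each failure to match.

**Definition 9 (Experiment).** Suppose that $\Pi_u$ has been chosen for all $u>t$. Given a vector $s$, perform the run from $(t,j)$ on $s$. Whenever $u\in S_t\setminus\{t\}$ and $b_u$ fails to match an anchor $\alpha^{j'}$ at $u$, the *witness* of this failure is the first $\pi\in\Pi_u$ with $\Lambda_u(b_u,\pi)\ne\Lambda_u(\alpha^{j'},\pi)$. Let $\Psi_{t,j}(s)$ consist of $s$ and the vectors $s*_u\pi$ for all these witnesses.

An *experiment* at $(t,j)$ returns $\Psi_{t,j}(s)$ for a uniform $s$, together with one weighted draw from $(t,j)$ in a fresh store. Only the part of the store indexed by $S_t$ is needed.

An experiment returns at most $nM+2$ vectors, however long the later lists are.

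**Definition 10 (Clean vector).** A vector $\omega$ is *clean* if, for every $u$, the functions $\lambda_u$ and $\bar\lambda_u$ agree at $\omega$ and at every vector

$$(\omega_1,\dots,\omega_{q-1},0,\dots,0,\pi_t,\dots,\pi_n),\qquad q\le t,\quad \pi\in\Pi_t .$$

---

**Algorithm 1: Anchored AND/OR Importance Sampling**

**Input:** access to labels, an integer $N\ge1$ and $\varepsilon\in(0,1)$.

1. Set $M=\lceil 8nN^2/\varepsilon\rceil$, $\eta=\varepsilon/(16n^2MN)$ and $m=\lceil\eta^{-1}\ln(24n^3Md^n/\varepsilon)\rceil$.
2. Draw $M$ independent uniform anchors, and set $H=\emptyset$.
3. Form $T$ from $H$. For $t=n,\dots,1$, let $\Pi_t$ list the vectors returned by $m$ independent experiments at $(t,j)$ for each $j\le M$.
4. Check that all anchors are clean and that $m$ fresh uniform vectors are clean. Check that $\lambda_u=\bar\lambda_u$ for every $u$ at each of $m$ weighted draws from independent fresh stores. If a check fails, add a new link to $H$ by Proposition 2(2) and return to Step 3.
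5. Build a fresh store, with value $Y$. Take a weighted draw $\omega^*$ from it, and an independent uniform vector $\omega^\circ$.

**Output:** the assignment $\mathbf x^*=\mathbf x(\omega^*)$ and the estimate

$$\widehat Z=Y\cdot\mathbf 1[\omega^*\text{ is exact}]+W(\omega^\circ)\cdot\mathbf 1[\omega^\circ\text{ is not exact}]. \tag{3}$$

---

**Theorem 1 (Unbiasedness and complexity).** *The estimate $\widehat Z$ is non-negative and unbiased. Algorithm 1 runs in time polynomial in $n$, $d$, $N$ and $1/\varepsilon$.*

*Proof.* Condition on Steps 1–4, and let $\omega$ be uniform. On exact vectors, $\widetilde W=W$. By Proposition 3, the first term of (3) therefore has expectation $\mathrm{Ex}[W(\omega)\mathbf 1[\omega\text{ is exact}]]$. The second term supplies the remainder of $\mathrm{Ex}[W(\omega)]=Z$.

Every return to Step 3 adds a link, so there are at most $n^2$ rounds. Since $|\Pi_t|\le Mm(nM+2)$, a test for a match takes polynomial time. So does each run, store, experiment and check. □

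## 4. Error Reduction

We now compare $\widehat Z$ with the sample graph mean on an arbitrary valid tree-guided graph. Lemmas 1–3 describe what the probes guarantee. Lemma 4 then places the $N$ samples of the unknown graph inside our store.

Call the outcome of Steps 1–4 *reliable* if it has the following two properties.

- **(R1)** Whenever a vector $b$ matches $\alpha^j$ at $t$, a fresh experiment at $(t,j)$ has probability at most $\eta$ of returning some $\pi$ with $\Lambda_t(b,\pi)\ne\Lambda_t(\alpha^j,\pi)$.
- **(R2)** A uniform vector is clean with probability at least $1-\eta$. A weighted draw from a fresh store satisfies $\lambda_u=\bar\lambda_u$ for all $u$ with probability at least $1-\eta$.

**Lemma 1.** *The outcome is reliable with probability at least $1-\varepsilon/8$.*

*Proof.* Fix a round and a pair $(t,j)$, and condition on everything that precedes the choice of $\Pi_t$. Suppose that an experiment separates the function $\Lambda_t(b,\cdot)$ from $\Lambda_t(\alpha^j,\cdot)$ with probability greater than $\eta$. Then all $m$ experiments fail to separate them with probability at most $e^{-\eta m}$. By Proposition 2(3), there are at most $d^n$ such functions.

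Similarly, if either part of (R2) fails, its $m$ checks all pass with probability at most $e^{-\eta m}$. Summing over the rounds gives at most $n^2(nMd^n+2)e^{-\eta m}\le\varepsilon/8$. □

In Lemmas 2–4 we fix a reliable outcome.

**Lemma 2.** *With probability at least $1-n\eta$, the run on a uniform $\omega$ satisfies, for every $u$:*

- **(F1)** *$\ell_u=\bar\lambda_u(\omega)$;*
- **(F2)** *if $\omega$ matches an anchor at $u$, then $b_u$ matches that anchor at $u$.*

*Proof.* The prefix $\omega_{<t}$ determines whether the run visits $(t,j)$, and it determines the function $\Lambda_t(b_t,\cdot)$. The coordinates from $t$ on of the vectors in $\Psi_{t,j}(\omega)$ depend only on $\omega_t,\dots,\omega_n$. We may therefore apply (R1) conditionally on $\omega_{<t}$. A union bound over $t$ shows that, with probability at least $1-n\eta$,

$$\Lambda_t(b_t,\psi)=\Lambda_t(\alpha^j,\psi)\quad\text{for every visited }(t,j)\text{ and every }\psi\in\Psi_{t,j}(\omega). \tag{4}$$

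Assume (4). Taking $\psi=\omega$ gives

$$\bar\lambda_u(b_t)=\bar\lambda_u(c_t)\quad\text{for all }u\in S_t . \tag{5}$$

Equation (5) is trivial when there is no visit at $t$. Applying it along the path from the root to $u$ gives $\bar\lambda_u(\omega)=\bar\lambda_u(c_u)$, which is (F1).

For (F2), suppose that $b_u$ does not match an anchor $\alpha$ at $u$, and let $\pi\in\Pi_u$ be the witness. Consider an ancestor $t$ of $u$ at which the run visits a pair $(t,j)$. Below $t$, the run coincides with the run from $(t,j)$. Hence $\psi=\omega*_u\pi$ belongs to $\Psi_{t,j}(\omega)$. We have

$$b_t*_t\psi=b_t*_u\pi,\qquad \alpha^j*_t\psi=c_t*_u\pi .$$

Since $S_u\subseteq S_t$, Equation (4) gives $\Lambda_u(b_t,\pi)=\Lambda_u(c_t,\pi)$. This equality is trivial at ancestors without a visit. Applying it along the path from the root yields

$$\Lambda_u(\omega,\pi)=\Lambda_u(b_u,\pi)\ne\Lambda_u(\alpha,\pi).$$

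Thus $\omega$ does not match $\alpha$ at $u$ either. □

**Lemma 3.** *A weighted draw $\omega^*$ from a fresh store is exact with probability at least $1-(n^2MN+1)\eta$.*

*Proof.* Consider a stored vector $\beta^{t,j,k}$ and an index $u\in S_t\setminus\{t\}$. Suppose that this vector has an exit $(u,j')$, with incoming vector $b$. Let $e_{t,j,k,u}$ be the probability, given the store, that a weighted draw $\pi$ from $(u,j')$ has $\Lambda_u(b,\pi)\ne\Lambda_u(\alpha^{j'},\pi)$. If there is no exit at $u$, set $e_{t,j,k,u}=0$.

The exit and the vector $b$ depend only on $\beta^{t,j,k}$. The law of the draw from $(u,j')$ depends only on the part of the store indexed by $S_u$, which is independent of $\beta^{t,j,k}$. Since $b$ matches $\alpha^{j'}$ at $u$, (R1) gives $\mathrm{Ex}[e_{t,j,k,u}]\le\eta$.

Given the store, $\omega^*$ passes through each exit at most once and continues from it by a weighted draw. The incoming vector of its run then agrees with $b$ on $A_u$. By Proposition 2(3), the conditional probability that (5) fails at some non-root visit is at most $\sum e_{t,j,k,u}$. This sum has expectation at most $n^2MN\eta$.

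At a root, (5) always holds. If (5) holds everywhere, then $\ell_u=\bar\lambda_u(\omega^*)$ for all $u$, as in Lemma 2. The second part of (R2) completes the proof. □

Fix a valid tree-guided graph $G$. For independent uniform $\omega$ and $\omega'$, put

$$\gamma=\sum_{q=1}^n\Pr\big[g_q(\omega)=g_q(\omega')\notin\{g_q(\alpha^1),\dots,g_q(\alpha^M)\}\big].$$

This is a function of the anchors. A node reached with probability $p$ contributes $p^2(1-p)^M\le p/M$ to its expectation. Therefore

$$\mathrm{Ex}[\gamma]\le n/M, \tag{6}$$

whatever the size of $G$.

**Lemma 4.** *A random store can be coupled with $N$ independent samples from $Q$ so that*

$$Y\ \ge\ \mathrm{Ex}\big[\widehat Z_{G,N}\mathbf 1_{\mathcal E}\mid\text{store}\big],$$

*where $\mathcal E$ is an event with $\Pr[\text{not }\mathcal E]\le N(n+1)\eta+N^2\gamma$.*

*Proof.* For every pair $(t,j)$, take an independent uniform permutation $\rho_{t,j}$ of $\{1,\dots,N\}$. Let $\omega^i$ be the draw from the store that chooses index $\rho_{t,j}(i)$ whenever it reaches $(t,j)$. Given the permutations, different values of $i$ use disjoint families of stored vectors. By Proposition 3, the vectors $\omega^1,\dots,\omega^N$ are independent and uniform. The samples are the assignments $\mathbf x(\omega^i)$.

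Let $\mathcal E$ be the event that both of the following hold.

- Every $\omega^i$ is clean and satisfies (F1) and (F2).
- Every node of $G$ reached by two of the samples is also reached by an anchor.

The bound on its probability follows from (R2), Lemma 2 and the definition of $\gamma$.

Using independent coins, generate $I_1,\dots,I_n$ and $\mathbf y$ from these samples as in Definition 4. Let $\xi$ be the draw from the store that chooses index $\rho_{t,j}(I_t)$ whenever it reaches $(t,j)$. We proceed in three steps.

*Step 1: given the store, $\xi$ is a uniform draw.* Condition on the store, the coins and all permutations $\rho_{t',j'}$ with $t'<t$. These determine the first $t-1$ seeds of every sample, and hence $I_1,\dots,I_t$. They also determine the earlier choices of $\xi$ and the pair $(t,j)$, if any, that it reaches at $t$. The permutation $\rho_{t,j}$ is still uniform. So the next choice, $\rho_{t,j}(I_t)$, is uniform.

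*Step 2: on $\mathcal E$, if $p$ is the parent of $t$ in $T$, then either $I_t=I_p$, or the runs on $\omega^{I_t}$ and $\omega^{I_p}$ visit a common pair $(t,j)$.* By Proposition 2(1), $p$ is an ancestor of $t$ in the pseudo tree of $G$. Let $p=q_0<q_1<\dots<q_r=t$ be the path between them in that tree.

Fix $l\ge1$, and write $q=q_l$, $i=I_{q_{l-1}}$ and $i'=I_q$. By Definition 4, $g_q(\omega^i)=g_q(\mathbf y)=g_q(\omega^{i'})$. Suppose that $i\ne i'$. On $\mathcal E$, some anchor $\alpha$ also reaches this node.

Let $\omega$ be any of $\omega^i$, $\omega^{i'}$ and $\alpha$. All three are clean, the anchor by Step 4 of the algorithm. Take $u\in S_t$ and $\pi\in\Pi_t$. No index in $\{q,\dots,t-1\}$ is an ancestor of $u$ in $T$, so

$$\bar\lambda_u(\omega*_t\pi)=\bar\lambda_u\big(\omega*_q(\mathbf 0*_t\pi)\big)=\lambda_u\big(\omega*_q(\mathbf 0*_t\pi)\big).$$

Since $u\in S_t\subseteq S_t^G\subseteq S_q^G$, locality shows that the last expression is the same for all three choices of $\omega$. Hence $\omega^i$ and $\omega^{i'}$ both match $\alpha$ at $t$. By (F2), their runs both visit $(t,j)$, where $\alpha^j$ is the first anchor that matches $\alpha$ at $t$.

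Thus consecutive indices in the sequence $I_{q_0},\dots,I_{q_r}$ are either equal or have runs that visit the same pair at $t$. This proves Step 2.

*Step 3: on $\mathcal E$, for every $t$, the draws $\xi$ and $\omega^{I_t}$ take coordinate $t$ from the same stored vector.* We use induction on $t$. At a root, both choose index $\rho_{t,1}(I_t)$. Otherwise let $p$ be the parent of $t$, and consider the stored vector that $\xi$ and $\omega^{I_p}$ share at $p$.

If its block contains $t$, the run on $\omega^{I_p}$ makes no visit at $t$. Step 2 gives $I_t=I_p$, and both draws continue in this block. If its block does not contain $t$, it has an exit $(t,j)$. By Step 2, the run on $\omega^{I_t}$ also visits $(t,j)$. Both draws then choose index $\rho_{t,j}(I_t)$. This proves Step 3.

Consequently, on $\mathcal E$, the runs on $\xi$ and $\omega^{I_t}$ use the same label and the same seed at $t$. By (F1), cleanness and the validity of $G$,

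$$\widetilde W(\xi)=\prod_t\mathrm{wt}\big(\lambda_t(\omega^{I_t}),\omega_t^{I_t}\big)=W(\mathbf y).$$

Step 1 and Equation (2) now give $Y=\mathrm{Ex}[\widetilde W(\xi)\mid\text{store}]\ge\mathrm{Ex}[W(\mathbf y)\mathbf 1_{\mathcal E}\mid\text{store}]$. The event $\mathcal E$ does not depend on the coins, and averaging $W(\mathbf y)$ over the coins gives $\widehat Z_{G,N}$. □

**Theorem 2 (Comparison with the best AND/OR graph).** *For every valid tree-guided graph $G$ and every $z\ge0$, the output of Algorithm 1 satisfies*

$$\mathrm{Ex}\,|\widehat Z-z|\ \le\ \mathrm{Ex}\,|\widehat Z_{G,N}-z|+\varepsilon z .$$

*In particular, $\mathrm{Ex}\,|\widehat Z-Z|/Z\le\mathrm{err}(G,N)+\varepsilon$. Moreover, the total variation distance between $P$ and the distribution of $\mathbf x^*$ is at most $(\mathrm{err}(G,N)+\varepsilon)/2$.*

*Proof.* Let $Y'$ be the first term of (3). The function $a\mapsto(z-a)_+$ is convex and non-increasing, and it is at most $z$ for $a\ge0$. Given a reliable outcome, Lemmas 3 and 4 and Jensen's inequality yield

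$$\begin{aligned}\mathrm{Ex}\,(z-Y')_+&\le \mathrm{Ex}\,(z-Y)_++z(n^2MN+1)\eta\\ &\le \mathrm{Ex}\,(z-\widehat Z_{G,N}\mathbf 1_{\mathcal E})_++z(n^2MN+1)\eta\\ &\le \mathrm{Ex}\,(z-\widehat Z_{G,N})_++z\,(4n^2MN\eta+N^2\gamma).\end{aligned}$$

Now average over the outcome. We have $4n^2MN\eta=\varepsilon/4$, and $N^2\mathrm{Ex}[\gamma]\le\varepsilon/8$ by (6). Unreliable outcomes contribute at most $z\varepsilon/8$ by Lemma 1. Since $\widehat Z\ge Y'$,

$$\mathrm{Ex}\,(z-\widehat Z)_+\le\mathrm{Ex}\,(z-Y')_+\le\mathrm{Ex}\,(z-\widehat Z_{G,N})_++\varepsilon z/2 . \tag{7}$$

Both $\widehat Z$ and $\widehat Z_{G,N}$ have mean $Z$. The first claim follows from the identity $|a-z|=2(z-a)_++a-z$.

For a set $B$ of assignments, Proposition 3 gives $\mathrm{Ex}[Y'\mathbf 1[\mathbf x^*\in B]]\le ZP(B)$. Hence

$$\Pr[\mathbf x^*\in B]\le P(B)+\mathrm{Ex}\,(1-Y'/Z)_+ .$$

By (7) with $z=Z$, the last term is at most $(\mathrm{err}(G,N)+\varepsilon)/2$. □

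### 4.1. Remarks on variance

Theorem 2 does not bound the variance of $\widehat Z$, which rare events can make large. A variance bound for the unknown graph is nevertheless enough for an approximation scheme.

**Corollary 1.** *Suppose we are given $N$ and $K$ such that $\mathrm{Var}[\widehat Z_{G,N}]\le KZ^2$ for some unknown valid tree-guided graph $G$. Then $Z$ can be estimated to relative error $\theta$, with probability at least $1-\delta$, in time polynomial in $n$, $d$, $N$, $K$, $1/\theta$ and $\log(1/\delta)$.*

## 5. Changing Decompositions and Markov Chain Samples

A valid graph that is not tree-guided can split the variables differently under different assignments, as component-based model counters do. We now allow all valid graphs, and any list of feasible samples. Since the samples need not have a known distribution, we add up the weights $F(\mathbf y)$ of their distinct virtual samples.

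Represent each sample $\mathbf x^i$ by the vector $\omega^i$ whose seeds are the left endpoints of the intervals of its values. Two samples with the same label and value at $t$ then have the same seed at $t$. We use a single non-empty set $\Pi$ of probes.

**Definition 11 (Rows and pieces).** For $t\le u$, let $\mathrm{row}_{t,u}(\omega)$ be the table $(\lambda_u(\omega*_t\pi))_{\pi\in\Pi}$. Call $(u',u)$ a *link of* $(\omega,t)$ if two probes that differ only in coordinate $u'$ have different entries in this row. This forces $t\le u'<u$. A *piece* of $(\omega,t)$ is a connected component of these links on $\{t,\dots,n\}$, called its scope, together with the rows of its members. Let $h_t(i)$ be the piece of $(\omega^i,t)$ that contains $t$.

Let $\Phi(\Pi)$ be the total number of links of the pairs $(\omega^i,t)$, plus the number of tuples $(i,i',t,u)$ with $\mathrm{row}_{t,u}(\omega^i)\ne\mathrm{row}_{t,u}(\omega^{i'})$. Links and differences between rows persist when probes are added. So $\Phi$ is monotone, and it is at most $\Phi_{\max}=Nn^3+N^2n^2$. If adding a set of probes increases $\Phi$, then at most two of them suffice, and they can be read from the rows.

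Let $\Pi^+$ consist of $\Pi$ and all vectors obtained from a probe by replacing one coordinate $t$ with some $\omega_t^i$. Call $\Pi$ *stable* if $\Phi(\Pi^+)=\Phi(\Pi)$.

**Lemma 5.** *If $\Pi$ is stable, the pieces of $(\omega^i,t+1)$ are obtained from those of $(\omega^i,t)$ by replacing $h_t(i)$ with pieces that partition the rest of its scope. The new pieces are determined by $h_t(i)$ and $x_t^i$.*

A stable set therefore defines an AND/OR graph $\widehat G$. Its OR nodes are the pieces $h_t(i)$, with labels $\lambda_t(\omega^i)$, and its roots are the pieces at time 1. Node $h_t(i)$ has an arc for $x_t^i$, leading to the pieces given by Lemma 5. This arc carries the seed $\omega_t^i$ and the weight $Q_t(x_t^i\mid\mathbf x^i_{<t})\,w_t(x_t^i\mid\mathbf x^i_{<t})$.

The weight of a solution subtree is the product of its arc weights. Let $L$ be the total weight of the solution subtrees of $\widehat G$. A pass from the leaves up computes $L$ and lets us sample subtrees in proportion to their weights. A subtree with seed vector $\xi$ is *correct* if its node for $X_u$ has label $\lambda_u(\xi)$ for every $u$.

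**Lemma 6.** *If $\Pi$ is stable and $\xi$ is the seed vector of an incorrect solution subtree, then $\Phi((\Pi\cup\{\xi\})^+)>\Phi(\Pi)$.*

---

**Algorithm 2: Summing Virtual Samples**

**Input:** access to labels, feasible $\mathbf x^1,\dots,\mathbf x^N$, and $\varepsilon,\delta\in(0,1)$.

1. Set $\Pi=\{\mathbf 0\}$.
2. While $\Pi$ is not stable, add at most two vectors of $\Pi^+$ that increase $\Phi$.
3. Build $\widehat G$ and compute $L$. If $L=0$, return it.
4. Sample $\lceil\varepsilon^{-1}\ln((\Phi_{\max}+1)/\delta)\rceil$ solution subtrees independently, in proportion to their weights. If all are correct, return $L$. Otherwise use Lemma 6 to add at most two probes that increase $\Phi$, and return to Step 2.

---

**Theorem 3 (Summing the virtual samples of every graph).** *Algorithm 2 runs in time polynomial in $n$, $d$, $N$, $1/\varepsilon$ and $\log(1/\delta)$. For every valid graph $G$, tree-guided or not, its output always satisfies*

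$$L\ \ge\sum_{\mathbf y\text{ a virtual sample on }G}F(\mathbf y).$$

*With probability at least $1-\delta$, it also satisfies $(1-\varepsilon)L\le Z$.*

For an arc $e$ and a distribution $\mu$ on feasible assignments, let $\mu(e)$ be the probability that the solution subtree contains $e$.

**Corollary 2.** *Let $G$ be an unknown valid graph with at most $s$ arcs, and run Algorithm 2 with $\delta=1/8$.*

1. *Suppose that the samples are independent draws from a distribution $\mu$ with $\mu(e)\ge P(e)/K$ for every arc, and that $N\ge8Ks/\varepsilon$. With probability at least $3/4$,*
$$(1-\varepsilon)Z\le L\le Z/(1-\varepsilon).$$
2. *Suppose that the samples are independent draws from $Q$, and that $N\ge(N_0s/\varepsilon)\ln(8s)$ for some integer $N_0\ge1$. With probability at least $3/4$,*
$$\big(1-\tfrac12\mathrm{err}(G,N_0)-\varepsilon\big)Z\le L\le Z/(1-\varepsilon).$$

Part 2 extends the comparison with the best graph to changing decompositions, at the price of a polynomial dependence on the size of the graph.

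In Part 1, we may take $Q$ to be uniform and $\mu$ to be the distribution of the last state of a Gibbs run. The algorithm never evaluates $\mu$, and the chain need not have mixed. For example, suppose that the model has many independent modules, each with two modes of probabilities $2/3$ and $1/3$. Suppose that a run settles each module in a mode chosen by a fair coin and mixes within that mode. Then $\mu$ and $P$ are nearly singular, yet $K=4/3$ for any graph that keeps the modules separate.

## 6. Discussion and Related Work

### 6.1. Sampling with known or recognizable structure

Our benchmark and the notion of virtual samples are due to Gogate and Dechter (2012), who build on the search spaces of Dechter and Mateescu (2007). Product-form estimators (Kuntz, Crucinio and Johansen, 2022) and marginalized importance sampling (Xie, Ma and Wang, 2019) also recombine samples, using a factorization or a state space supplied as input.

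Formula-based inference (Gogate and Domingos, 2010) and partial knowledge compilation (Lai, 2018) go beyond the primal graph by using structure that logical simplification exposes. Theorems 2 and 3 apply whether or not a syntactic test can recognize the structure.

### 6.2. Abstraction sampling

Chen (1992) improved the estimator of Knuth (1975) by pooling the nodes that a user-supplied function declares similar. Abstraction sampling develops this idea for AND/OR spaces (Broka, Dechter, Ihler and Kask, 2018; Kask, Pezeshki, Broka, Ihler and Dechter, 2020). Hsiao, Nau and Dechter (2023) train the abstraction to reduce variance.

This is the closest algorithmic work. We take from it the idea that one representative can stand for several subproblems without introducing bias. We know of no earlier method for choosing the merges that is proved to compete, in polynomial time, with every valid graph on the best compatible pseudo tree.

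### 6.3. Learning with queries

Distinguishing states by suffixes, and extending those suffixes backward, goes back to Angluin (1981, 1987). Her 1981 algorithm, like Algorithm 2, starts from strings that reach the relevant states. The proof of Lemma 6 adapts the counterexample analysis of Rivest and Schapire (1993), and Lemma 1 is the counting argument of Blumer, Ehrenfeucht, Haussler and Warmuth (1987). The graphs of Section 5 are weighted versions of the ordered diagrams with conjunctive decomposition of Lai, Liu and Yin (2017).

Recently, Capelli, Choi, Mengel, Muñoz and Van den Broeck (2026) learned canonical tree decision diagrams. Their algorithm is given the tree and an equivalence oracle, and its time is polynomial in the size of the whole diagram. Replacing the oracle by random tests would give agreement under $Q$, which does not control $Z$. Tensor cross interpolation also works from evaluations (Oseledets and Tyrtyshnikov, 2010; Tang, Chen and Ying, 2026), and relies on low rank along a chosen tree. Theorem 2 needs no equivalence oracle and no bound on size or rank.

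### 6.4. The role of the assumptions

Chatterjee and Diaconis (2018) and Block and Shetty (2026) determine how many samples are needed when only the weights of random samples are used. Our estimators can avoid these lower bounds because they query recombined assignments. They make polynomially many more queries than the benchmark, so the comparison is not at equal cost. They also compare labels exactly, and we claim nothing about approximate independencies.

Zero weights are allowed in Theorems 1–3, but the positivity assumption in Proposition 1 cannot be dropped. Let $Q$ be uniform on $\{0,1\}^n$ and let $F$ be the indicator of one unknown point. Then $F$ is a product of unary functions, and the corresponding sample graph mean has relative variance $(1+1/N)^n-1$. Yet an algorithm that only evaluates $F$ needs $\Omega(2^n)$ queries to distinguish $F$ from $3F$.

## 7. Conclusion

For a fixed sampling order and exactly computable labels, knowing the best pseudo tree and the best merges saves at most a polynomial amount of computation. One unbiased estimator attains the mean absolute error of every valid tree-guided sample graph mean, up to any prescribed $\varepsilon Z$. When the decomposition changes with the assignment, or the samples come from a Markov chain, the total weight of the virtual samples can still be recovered in polynomial time.

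**Future work:** We do not know whether Theorem 2 holds for all valid graphs with no dependence on their size. Competing with other sampling orders is also open. Finally, the parameters of Algorithm 1 were chosen to simplify the proof and are far too large for practice. We have run no experiments, and it remains to be seen how many probes real models require.

## References

D. Angluin, A note on the number of queries needed to identify regular languages, Information and Control 51 (1981) 76–87.

D. Angluin, Learning regular sets from queries and counterexamples, Information and Computation 75 (1987) 87–106.

A. Block, A. Shetty, Partition function estimation under bounded f-divergence, arXiv:2602.23535, 2026.

A. Blumer, A. Ehrenfeucht, D. Haussler, M. K. Warmuth, Occam's razor, Information Processing Letters 24 (1987) 377–380.

F. Broka, R. Dechter, A. Ihler, K. Kask, Abstraction sampling in graphical models, in: Uncertainty in Artificial Intelligence, 2018.

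F. Capelli, Y. Choi, S. Mengel, M. Muñoz, G. Van den Broeck, A canonical generalization of OBDD, arXiv:2604.05537, 2026.

S. Chatterjee, P. Diaconis, The sample size required in importance sampling, Annals of Applied Probability 28 (2018) 1099–1135.

P. C. Chen, Heuristic sampling: a method for predicting the performance of tree searching programs, SIAM Journal on Computing 21 (1992) 295–315.

R. Dechter, R. Mateescu, AND/OR search spaces for graphical models, Artificial Intelligence 171 (2007) 73–106.

V. Gogate, R. Dechter, SampleSearch: importance sampling in presence of determinism, Artificial Intelligence 175 (2011) 694–729.

V. Gogate, R. Dechter, Importance sampling-based estimation over AND/OR search spaces for graphical models, Artificial Intelligence 184–185 (2012) 38–77.

V. Gogate, P. Domingos, Formula-based probabilistic inference, in: Uncertainty in Artificial Intelligence, 210–219, 2010.

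V. Hsiao, D. Nau, R. Dechter, Graph neural networks for dynamic abstraction sampling, 2023.

K. Kask, B. Pezeshki, F. Broka, A. Ihler, R. Dechter, Scaling up AND/OR abstraction sampling, in: International Joint Conference on Artificial Intelligence, 2020.

D. E. Knuth, Estimating the efficiency of backtrack programs, Mathematics of Computation 29 (1975) 121–136.

J. Kuntz, F. R. Crucinio, A. M. Johansen, Product-form estimators: exploiting independence to scale up Monte Carlo, Statistics and Computing 32 (2022).

Y. Lai, Approximate model counting by partial knowledge compilation, arXiv:1805.07180, 2018.

Y. Lai, D. Liu, M. Yin, New canonical representations by augmenting OBDDs with conjunctive decomposition, Journal of Artificial Intelligence Research 58 (2017) 453–521.

R. Mateescu, R. Dechter, R. Marinescu, AND/OR multi-valued decision diagrams (AOMDDs) for graphical models, Journal of Artificial Intelligence Research 33 (2008) 465–519.

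I. Oseledets, E. Tyrtyshnikov, TT-cross approximation for multidimensional arrays, Linear Algebra and its Applications 432 (2010) 70–88.

R. L. Rivest, R. E. Schapire, Inference of finite automata using homing sequences, Information and Computation 103 (1993) 299–347.

X. Tang, H. Chen, L. Ying, Variational inference and density estimation with non-negative tensor of hierarchical Tucker format, arXiv:2606.23949, 2026.

T. Xie, Y. Ma, Y.-X. Wang, Towards optimal off-policy evaluation for reinforcement learning with marginalized importance sampling, arXiv:1906.03393, 2019.

## A. Proofs

**Proof of Proposition 1.** For a feasible prefix $\mathbf a$, let $C(\mathbf a)$ be the completion that always takes the least value of positive proposal probability. For feasible $(\mathbf a,v)$ of length $t$, define

$$w_t(v\mid\mathbf a)=W(C(\mathbf a,v))\,/\,W(C(\mathbf a)).$$

The product of these weights telescopes to $W(\mathbf x)/W(C(\emptyset))$, so we divide $F$ by $W(C(\emptyset))$.

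Let $G$ be as in the statement. Both $F$ and $Q$ are products over its arcs, up to a constant, and hence so is $W$. The arc that $C$ takes at a node depends only on that node. Therefore the solution subtrees of $C(\mathbf a,v)$ and $C(\mathbf a)$ coincide except below $g_t(\mathbf a)$, where they are determined by $g_t(\mathbf a)$ and $v$. The common factors are non-zero and cancel. So $g_t(\mathbf a)$ determines the whole label of $\mathbf a$. □

**Proof of Corollary 1.** Assume $\theta<1$. Put $\tau=\theta/12$ and $B=(1+K)/\tau$, and run Algorithm 1 with $\varepsilon=\tau/B$. Since the two estimates have equal means, Theorem 2 and the inequality $(a-z)_+\le a^2/(4z)$ give

$$\mathrm{Ex}\,(\widehat Z-BZ)_+\le\mathrm{Ex}\,(\widehat Z_{G,N}-BZ)_++\frac{\varepsilon BZ}2\le\frac{(1+K)Z}{4B}+\frac{\tau Z}2\le\tau Z .$$

Write $\widehat Z=\min(\widehat Z,BZ)+(\widehat Z-BZ)_+$. The first summand has variance at most $BZ^2$. The average of $\lceil B/\tau^2\rceil$ independent copies of $\widehat Z$ therefore has mean absolute error at most $\tau Z+2\tau Z$. By Markov's inequality, it is within $\theta Z$ of $Z$ with probability at least $3/4$. Take the median of $O(\log(1/\delta))$ such averages. □

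**Proof of Lemma 5.** For $\pi\in\Pi$, let $\pi'\in\Pi^+$ be $\pi$ with coordinate $t$ replaced by $\omega_t^i$. For $u>t$,

$$\lambda_u(\omega^i*_{t+1}\pi)=\lambda_u(\omega^i*_t\pi'). \tag{8}$$

Suppose that two probes witness a link of $(\omega^i,t+1)$. By (8), their primed versions witness the same link of $(\omega^i,t)$ relative to $\Pi^+$. By stability, it is also a link relative to $\Pi$. So no new link appears at time $t+1$.

Let $C$ be the scope of $h_t(i)$. If $u\notin C$, then $(t,u)$ is not a link of $(\omega^i,t)$, even relative to $\Pi^+$. The right side of (8) then equals $\lambda_u(\omega^i*_t\pi)$, so the row of $u$ is unchanged. The links into $u$ are determined by its row. Hence all pieces other than $h_t(i)$ persist, and the remaining pieces partition $C\setminus\{t\}$.

Finally, suppose that $h_t(i)=h_t(i')$ and $x_t^i=x_t^{i'}$. Then $\omega_t^i=\omega_t^{i'}$. For $u\in C$, the two samples have equal rows at time $t$, and by stability these rows remain equal on $\Pi^+$. By (8), their rows at time $t+1$ are equal for $u\in C\setminus\{t\}$. These rows determine the new pieces. □

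**Proof of Lemma 6.** Suppose that $(\Pi\cup\{\xi\})^+$ creates no new link and no new difference between rows. We show that the subtree is correct. Fix $u$. For $t\le u$, let $\kappa_t$ be the node of the subtree that is active at time $t$ and has $u$ in its scope. We claim that there is a sample $i$ such that $\kappa_t$ is a piece of $(\omega^i,t)$ and

$$\lambda_u(\omega^i*_t\xi)=\lambda_u(\xi).$$

For $t=1$, any sample will do. Suppose that $i$ works for some $t<u$.

If $t$ is outside the scope of $\kappa_t$, then $\kappa_{t+1}=\kappa_t$ is a piece of $(\omega^i,t+1)$ by Lemma 5. The pair $(t,u)$ is not a link of $(\omega^i,t)$, and it does not become one. So replacing $\xi_t$ by $\omega_t^i$ does not change $\lambda_u(\omega^i*_t\xi)$, and $i$ works for $t+1$.

If $t$ is in the scope, let $i'$ be a sample that contributed the arc taken at $\kappa_t$. Then $h_t(i')=\kappa_t=h_t(i)$ and $\omega_t^{i'}=\xi_t$, and $\kappa_{t+1}$ is a piece of $(\omega^{i'},t+1)$. The two samples have equal rows for $u$ at time $t$, and these remain equal on $\xi$. Hence

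$$\lambda_u(\omega^{i'}*_{t+1}\xi)=\lambda_u(\omega^{i'}*_t\xi)=\lambda_u(\omega^i*_t\xi),$$

so $i'$ works for $t+1$.

At $t=u$, the claim says that $\lambda_u(\xi)=\lambda_u(\omega^i)$, which is the label of $\kappa_u$. □

**Proof of Theorem 3.** Each enlargement of $\Pi$ increases $\Phi$ and adds at most two probes. So $|\Pi|\le2\Phi_{\max}+1$, and Step 4 is executed at most $\Phi_{\max}+1$ times. This gives the time bound.

Let $G$ be valid. By locality, the rows of the variables in the scope of an active node $\kappa$ are determined by $\kappa$, and their links stay inside that scope. Thus $\kappa$ determines a set of pieces partitioning its scope. For any $\omega$, the pieces of $(\omega,t)$ are the union of these sets over the nodes active at time $t$.

Let $\mathbf y$ be a virtual sample on $G$, and let $\omega$ be a seed vector for it. For each $t$, some sample $i$ has $g_t(\mathbf x^i)=g_t(\mathbf y)$ and $x_t^i=y_t$. From time $t$ to time $t+1$, the two assignments replace the same node of $G$ by the same children. Their sets of pieces therefore change in the same way. By Lemma 5, this change replaces $h_t(i)$ by its children in $\widehat G$ under the arc for $y_t$.

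By induction on $t$, the assignment $\mathbf y$ can be read in $\widehat G$, and its active nodes at time $t$ are the pieces of $(\omega,t)$. The labels it meets are its true labels, so its subtree has weight $F(\mathbf y)$. Distinct virtual samples give distinct subtrees. This proves the lower bound on $L$.

A correct subtree with seed vector $\xi$ spells the assignment $\mathbf x(\xi)$ and has weight $F(\mathbf x(\xi))$. Distinct subtrees spell distinct assignments, so the correct subtrees have total weight at most $Z$. If $(1-\varepsilon)L>Z$, a sampled subtree is therefore incorrect with probability greater than $\varepsilon$. Step 4 then returns $L$ with probability at most $\delta/(\Phi_{\max}+1)$. A union bound over its executions completes the proof. □

**Proof of Corollary 2.** In both parts, Theorem 3 gives the upper bound with probability at least $7/8$. It remains to bound the $P$-mass of the virtual samples from below, with probability at least $7/8$.

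(1) An assignment is a virtual sample unless one of its arcs is missed by all samples. The expected missing mass is at most

$$\sum_eP(e)(1-\mu(e))^N\le K\sum_e\mu(e)(1-\mu(e))^N\le Ks/N\le\varepsilon/8 .$$

By Markov's inequality, the missing mass exceeds $\varepsilon$ with probability at most $1/8$.

(2) Call an arc *heavy* if $Q(e)\ge\varepsilon/(N_0s)$. Let $B$ be the set of feasible assignments that use only heavy arcs. With probability at least $7/8$, our $N$ samples use every heavy arc, and then every member of $B$ is a virtual sample.

To bound $P(B)$, apply Definition 4 with $N_0$ samples, and let $Z'$ be the conditional expectation of $W(\mathbf y)\mathbf 1[\mathbf y\in B]$ given these samples. Its mean is $ZP(B)$. With probability at least $1-\varepsilon$, these samples use only heavy arcs, in which case $Z'=\widehat Z_{G,N_0}$. Therefore

$$Z(1-P(B))\le\mathrm{Ex}\,(Z-Z')_+\le\mathrm{Ex}\,(Z-\widehat Z_{G,N_0})_++\varepsilon Z=\big(\tfrac12\mathrm{err}(G,N_0)+\varepsilon\big)Z .\qquad\square$$
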